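\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm}

\newcommand{\term}{\mathbf{t}}
\newcommand{\tm}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\textnormal{\texttt{resample}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Correctness Conditions for Sequential Monte Carlo Inference
in Probabilistic Programming Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Correctness Conditions for Sequential Monte Carlo}
\institute{}
\maketitle

\begin{abstract}
A probabilistic program tells sequential Monte Carlo (SMC) where to resample,
and inference continues until every particle has returned a value. Existing
correctness theorems for recursive programs fix the number of resampling rounds
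before letting the number of particles grow, and they need all intermediate
measures to be finite. We analyze the bootstrap particle filter at its actual
stopping time, in the calculus of Lund\'en, Borgstr\"om, and Broman. For programs
with finite positive evidence, we make four contributions:
(i) we give a necessary and sufficient condition for consistency;
(ii) we prove that the filter is consistent, and exactly unbiased for every
number of particles, whenever the size $T$ of a branching process defined by the
program satisfies $\PP(T>x)=o(x^{-1/2})$, a condition that follows from the
earlier ones and allows infinite intermediate measures;
(iii) we show that this condition is sharp, in that $o$ cannot be replaced by
$O$; and
(iv) we give a runtime guard under which every placement of resamples in every
almost surely terminating program is correct.

\keywords{Probabilistic Programming \and Sequential Monte Carlo \and
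Branching Processes \and Martingales}
\end{abstract}

\section{Introduction}

In a probabilistic programming language (PPL), a statistical model is written as
a program, and a general-purpose algorithm estimates its posterior distribution
and its evidence. A standard choice of algorithm is sequential Monte Carlo (SMC).
It runs $J$ executions, called \emph{particles}, side by side, and resamples them
in proportion to their weights at marked locations in the program. These
locations are often chosen by a compiler~\cite{align}, so one needs to know which
choices give correct answers.

Lund\'en, Borgstr\"om, and Broman~\cite{lbb} studied this question for an untyped
lambda calculus with an explicit \res{} construct. A program $\term$ defines a
measure $\tm\term$ on traces, and measures $\tm\term_n$ obtained by allowing at
most $n$ resamples. Their main theorem~\cite[Theorem~3]{lbb} states that SMC
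approximates $\tm\term$ if all $\tm\term_n$ are finite and their densities either
equal that of $\tm\term$ for large $n$, or converge to it below an integrable
function. They ask whether finiteness can be relaxed. More recently, Boreale and
Collodi~\cite{bc} treated almost surely terminating programs with weights in
$[0,1]$, with no domination hypothesis.

Both results let $J\to\infty$ for fixed $n$, and then let $n\to\infty$. The
particle filter of~\cite[Algorithm~2]{lbb} proceeds in the opposite order: it
fixes $J$ and runs until all particles have finished. The order matters. Finished
particles are resampled again in every round, and after a number of rounds
proportional to $J$ they have lost most of their diversity. We determine when the
filter stops soon enough to avoid this.

The paper is organized as follows. Section~\ref{sec:examples} gives three
motivating programs, and Sections~\ref{sec:programs} and~\ref{sec:smc} define the
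setting and the algorithm. Section~\ref{sec:main} contains the main results,
starting with an exact criterion.
\begin{enumerate}
\item[(i)] Let $\hat Z_n$ be the evidence estimate after round $n$, and let
$\tau$ be the last round. The filter is consistent if and only if
$J^{-1}\sum_{n<\tau}\hat Z_n\to0$ in probability (Theorem~\ref{thm:clock}).
Nothing is assumed about the $\tm\term_n$.
\end{enumerate}
This criterion concerns the particle system. To get one that concerns only the
program, let each \res{} fork the execution into a Poisson number of copies,
whose mean is the weight gathered since the previous \res. Let $T$ be the size of
the resulting tree.
\begin{enumerate}
\item[(ii)] If $\PP(T>x)=o(x^{-1/2})$, then the output of the filter converges in
$L^1$ for every integrable test function, it is exactly unbiased for every $J$,
and $\tau/J\to0$ in probability (Theorem~\ref{thm:main}). The hypothesis holds
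for all programs covered by the convergence results above
(Corollary~\ref{cor:main}). It can also hold when the $\tm\term_n$ are infinite,
or do not converge to $\tm\term$.
\item[(iii)] The theorem is false with $O(x^{-1/2})$ in place of $o(x^{-1/2})$.
Its hypothesis is necessary for programs with one resample, and for programs with
weights in $[0,1]$. We also determine exactly which finite sequences of unfinished
masses guarantee consistency (Theorem~\ref{thm:sharp}).
\end{enumerate}
Thus some placements really are incorrect. Section~\ref{sec:guard} repairs them.
\begin{enumerate}
\item[(iv)] If resampling is switched off when the sum in (i) exceeds a vanishing
budget, and after $J$ rounds at the latest, then every placement is correct for
every almost surely terminating program with finite positive evidence
(Theorem~\ref{thm:guard}).
\end{enumerate}
Our results are for multinomial resampling and for proposals that extend the
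current trace. Kernels that revise earlier choices, which the fixed-$n$ analysis
of~\cite{lbb} also allows, are not covered.

\section{Three Motivating Examples}\label{sec:examples}

Below, \texttt{flip(p)} draws from a Bernoulli distribution. The first program,
$\term_{\mathit{walk}}$, runs a symmetric random walk until it hits zero.
\begin{verbatim}
  let rec walk x = if x = 0 then 0
    else (resample; 1 + walk (x + 2*flip(1/2) - 1)) in
  let n = walk 1 in weight(1/n); n
\end{verbatim}
Executions that are unfinished after round $n$ have traces of length $n$. The
integral of a dominating function would therefore be at least the expected
hitting time, which is infinite, so \cite[Theorem~3]{lbb} does not apply.
Moreover, the longest of $J$ independent walks takes about $J^2$ steps.
Nevertheless, we prove that the filter stops after $o(J)$ rounds and is correct.

The second program, $\term_{\mathit{coin}}$, looks more harmless.
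\begin{verbatim}
  let rec loop _ = weight(2); resample;
    if flip(1/2) then loop () else weight(0) in
  if flip(1/2) then loop () else flip(1/2)
\end{verbatim}
Its running time has geometric tails, every final weight is $0$ or $1$, and every
$\tm\term_n$ has mass $3/2$. We prove that the filter is \emph{not} consistent
for this program.

The third program, $\term_\beta$, has a parameter $\beta>1$.
\begin{verbatim}
  let rec inflate _ =
    if flip(1/2) then (weight(beta); 1 + inflate ()) else 0 in
  let n = inflate () in resample; weight(beta^(-n)); n
\end{verbatim}
Its evidence is $1$, but $\tm{\term_\beta}_0$ is infinite when $\beta\ge2$. The
case $\beta=2$, adapted from~\cite{bdgs}, appears in the extended version
of~\cite{lbb} as a program that violates the finiteness assumption. We prove that
the filter is consistent exactly when $\beta<4$.

\section{Programs as Weighted Markov Chains}\label{sec:programs}

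We use the calculus of~\cite{lbb}. An execution reads uniform random numbers from
a \emph{trace}, multiplies together the arguments of \texttt{weight}, and
evaluates \res{} to the unit value. This section extracts the structure that our
proofs need.

\subsection{Rounds}

Round $0$ of an execution lasts until the first \res{} or until a value is
reached. Round $n\ge1$ starts at the $n$th \res{} and lasts until the next one or
until a value is reached. As in~\cite[Section~7.1]{lbb}, we assume that each
round ends almost surely. The number of rounds may be infinite.

A \emph{state} is either the initial state $o$, or a round number together with
the trace consumed by the end of that round. It is \emph{finished} if a value has
been reached, and \emph{live} otherwise. We write $V$ and $L$ for these two sets
of states, with $o\in L$. A state determines the earlier states and round weights
of its execution. These maps are measurable because the semantics
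is~\cite[extended version, Appendix~B]{lbb}.

Under $\PP_x$, the pair $(w,y)$ denotes the weight and the end state of one round
started in $x$. For $x\in V$ we set $(w,y)=(1,x)$. For measurable $f\ge0$, let
\[
  Qf(x)=\E_x[w f(y)].
\]
Iterating rounds from $X_{-1}=o$ gives states $X_0,X_1,\dots$ and weights
$w_0,w_1,\dots$. Put $W_n=w_0\cdots w_n$ and $W_{-1}=1$, and let $\nu$ be the
first $n$ with $X_n\in V$. The program \emph{terminates almost surely} if
$\PP(\nu<\infty)=1$. A proposal that extends the trace fits the same description,
with its importance ratio included in $w$.

\subsection{The Target Measure}

Finished states correspond to complete traces. With this identification,
$\tm\term$ is the measure
\[
  \gamma(\varphi)=\E[W_\nu\,\varphi(X_\nu);\ \nu<\infty]
\]
on $V$, and the evidence is $Z=\gamma(V)$. \emph{We assume throughout that
$0<Z<\infty$.} We also assume that the program draws at least one sample, since
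otherwise it is evaluated exactly. Then $\gamma$ has a Lebesgue density on traces
of each positive length, and so has no atoms.

Let $V_n$ be the set of states that finished in round $n$ or earlier, and let
$V_\infty=V$. Write $\gamma_n$ for the restriction of $\gamma$ to $V_n$. The
\emph{live mass} after round $n$ is
\[
  \ell_n=\E[W_n;\ \nu>n]\in[0,\infty],\qquad \ell_{-1}=1 .
\]
The total mass of $\tm\term_n$ is $\gamma(V_n)+\ell_n$. Moving resamples changes
the $\ell_n$, but does not change $\tm\term$.

\subsection{The Fork Tree}

\begin{definition}
Let $\lambda>0$. The \emph{$\lambda$-fork tree} of a live state $x$ has a root
labeled $x$. Each node independently runs one round from its label and obtains a
pair $(w,y)$. If $y\in L$, the node has a $\mathrm{Poisson}(\lambda w)$ number of
children, all labeled $y$. If $y\in V$, it has none. We write $T$ for the number
of nodes and $H$ for the height, the root having depth $0$. Unless stated
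otherwise, $x=o$ and $\lambda=1$.
\end{definition}

For the root $o$, the expected number of nodes at depth $n+1$ is
$\lambda^{n+1}\ell_n$. For $0\le k\le\infty$, let $q_k(x)=\PP_x(H\ge k)$ on $L$
and $q_k=0$ on $V$. The Poisson generating function gives, for all states $x$,
\begin{equation}\label{eq:q}
  q_0=\one_L,\qquad 1-q_{k+1}(x)=\E_x\big[e^{-\lambda w q_k(y)}\big].
\end{equation}

We need two facts about the tree with $\lambda=1$. Lemmas marked $^\dagger$ are
proved in the appendix. The first says that a tall tree is also large.

\begin{lemma}\label{lem:height}
For $x\in L$, $\theta>0$, and $k\ge0$, with $Te^{-\theta T}=0$ when
$T=\infty$,$^\dagger$
\[
  \E_x[e^{-\theta T};\,H\ge k]\le\frac4{(k+2)^2}\,\E_x[Te^{-\theta T}].
\]
\end{lemma}

The second bounds $T$ in terms of the live masses. Put
$\Lambda_n=\sum_{k=0}^n\ell_k$ and $R_n=\sum_{k=0}^n1/\ell_k$, with $1/0=\infty$.

\begin{lemma}\label{lem:tail}
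If all $\ell_k$ are finite and positive, then for $n\ge0$ and $x>0$,$^\dagger$
\[
  \PP(T>x)\le\frac2{R_n}+\frac{1+\Lambda_{n-1}}x .
\]
\end{lemma}

\section{Formal SMC}\label{sec:smc}

\subsection{Algorithm}

Algorithm~\ref{alg:bpf} is the bootstrap particle filter
of~\cite[Algorithm~2]{lbb}, written with unnormalized measures. We add only that
it stops if all weights vanish, since selection is then undefined.

\begin{algorithm}[ht]
\caption{The particle filter with $J$ particles, run to termination.}
\label{alg:bpf}
Set $\Gamma_{-1}=\delta_o$ and $\hat Z_{-1}=1$. For $n=-1,0,1,\dots$:
\begin{enumerate}
\item \textbf{Selection:} Put $m_n=\hat Z_n/J$. Draw $\xi_n^1,\dots,\xi_n^J$
independently from $\Gamma_n/\hat Z_n$.
\item \textbf{Mutation:} Independently run one round from each $\xi^j_n$,
obtaining $(w^j_{n+1},y^j_{n+1})$.
\item \textbf{Correction:} Put
$\Gamma_{n+1}=m_n\sum_j w_{n+1}^j\delta_{y^j_{n+1}}$, with total mass
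$\hat Z_{n+1}$.
\item \textbf{Termination:} If all $y^j_{n+1}$ are finished, or if
$\hat Z_{n+1}=0$, set $\tau=n+1$ and output $\Gamma_\tau$.
\end{enumerate}
\end{algorithm}

The number $\hat Z_n=\prod_{i=0}^n J^{-1}\sum_jw_i^j$ is the usual evidence
estimate, and $m_n$ is the mass of one particle after selection. We set
$\tau=\infty$ if the run never stops. For $n\ge\tau$ we set
$\Gamma_n=\Gamma_\tau$, $\hat Z_n=\hat Z_\tau$, and $m_n=0$. Let $\F_n$ be
generated by the draws that produce $\Gamma_0,\dots,\Gamma_n$.

\begin{definition}
The \emph{clock} of a run is $C_n=\sum_{k=-1}^{n-1}m_k$. Its final value is
$C=J^{-1}\sum_{-1\le k<\tau}\hat Z_k$.
\end{definition}

\subsection{Notions of Correctness}

For finite $n$, let $\hat\gamma_n$ be the restriction of $\Gamma_n$ to $V$. Let
$\hat\gamma_\infty$ be the output $\Gamma_\tau$ if $\tau<\infty$, and the zero
measure otherwise.

\begin{definition}\label{def:correct}
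The filter is \emph{consistent} if, for every $\varphi\in L^1(\gamma)$,
\[
  \lim_{J\to\infty}\ \sup_{0\le n\le\infty}
  \E\,|\hat\gamma_n(\varphi)-\gamma_n(\varphi)|=0 .
\]
It is \emph{unbiased} if $\E\hat\gamma_\infty(\varphi)=\gamma(\varphi)$ for every
$J\ge1$ and every $\varphi\in L^1(\gamma)$.
\end{definition}

For a consistent filter, the final evidence estimate converges to $Z$ in $L^1$,
and normalized estimates of posterior expectations converge in probability.
Because of the supremum, the limits in $J$ and $n$ can be taken in either order,
or jointly.

Approximation is phrased in~\cite{lbb} as almost sure convergence for all
integrable $\varphi$. If runs with different $J$ are independent, this fails even
without resampling, because averages of independent samples of sizes
$1,2,\dots$ converge almost surely only when the variance is
finite~\cite{erdos}; see also~\cite{rj}. We therefore use $L^1$ convergence.

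\subsection{Preliminaries: Martingales}

The following identity is classical~\cite{delmoral}. For measurable $f\ge0$,
\begin{equation}\label{eq:mean}
  \E[\Gamma_{n+1}(f)\mid\F_n]=\Gamma_n(Qf),
  \qquad\text{and hence}\qquad \E\Gamma_n(f)=\E[W_nf(X_n)].
\end{equation}
For $n<\tau$ it can be read off the algorithm. For $n\ge\tau$ it holds because
$\Gamma_n$ is carried by $V$, where $Qf=f$. By \eqref{eq:mean} and Fatou's lemma,
\begin{equation}\label{eq:fatou}
  \E\hat\gamma_n=\gamma_n\quad(n<\infty),\qquad \E\hat\gamma_\infty\le\gamma .
\end{equation}

Call a measurable $h\ge0$ \emph{$B$-harmonic} if $Qh=h$ and $wh(y)\le B$ holds
$\PP_x$-almost surely for every $x$. Then $h\le B$, and $M_n=\Gamma_n(h)$ is a
martingale starting at $h(o)$. Given $\F_n$, on $\{n<\tau\}$, the variable
$M_{n+1}$ is a sum of independent terms in $[0,Bm_n]$ with total mean $M_n$.
Hence
\begin{equation}\label{eq:var}
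  \Var(M_{n+1}\mid\F_n)\le Bm_nM_n .
\end{equation}

\begin{lemma}\label{lem:max}
If $h$ is $B$-harmonic, then for all $J$ and all $\delta,\eta>0$,$^\dagger$
\[
 \PP\big(\exists n:\ C_n\le\delta,\ |\Gamma_n(h)-h(o)|>\eta\big)
 \le B\delta\,(h(o)+\eta)/\eta^2 .
\]
\end{lemma}

Every program has many harmonic functions. For an integer $b\ge1$, let
$G_b\subseteq V_b$ consist of the states all of whose round weights are at most
$b$. These sets increase to $V$. Call $\varphi\ge0$ \emph{tame} if it is
measurable, bounded, and zero outside some $G_b$. Differences of tame functions
are dense in $L^1(\gamma)$.

For tame $\varphi$, run the program from a state $x$, and multiply $\varphi$ of
the final state by the weights of the remaining rounds, taking $0$ if the
execution never finishes. Let $h_\varphi(x)$ be the expectation of this product.
The product is at most $B=b^{b+1}\sup\varphi$, so $h_\varphi$ is $B$-harmonic.
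Also, $h_\varphi=\varphi$ on $V$ and $h_\varphi(o)=\gamma(\varphi)$.

Choose $b$ with $g=\gamma(G_b)>0$, and take $\varphi=\one_{G_b}$ and $\eta=g/2$
in Lemma~\ref{lem:max}. Since $\Gamma_n(h_\varphi)\le B\hat Z_n$, the constant
$c=g/(2B)\in(0,1)$ satisfies
\begin{equation}\label{eq:lower}
  \PP\big(\exists n:\ C_n\le\delta,\ \hat Z_n<c\big)\le3\delta/c
  \qquad\text{for all $J$ and all $\delta>0$.}
\end{equation}
We keep this $c$ for the rest of the paper.

\section{Formal SMC Run to Termination}\label{sec:main}

We first characterize consistency (Section~\ref{sec:clock}) and give a condition
for unbiasedness (Section~\ref{sec:unbiased}). We then combine the two in the
main theorem (Section~\ref{sec:correct}) and show that it is sharp
(Section~\ref{sec:sharp}). Unless stated otherwise, limits are taken as
$J\to\infty$.

\subsection{An Exact Criterion for Consistency}\label{sec:clock}

Lemma~\ref{lem:max} shows that the estimates are accurate while the clock is
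small. Conversely, each advance of the clock adds noise that later rounds cannot
remove.

\begin{lemma}\label{lem:necessary}
If $\hat\gamma_\infty(\varphi)\to\gamma(\varphi)$ in probability for every tame
$\varphi$, then $C\to0$ in probability.$^\dagger$
\end{lemma}

\begin{theorem}\label{thm:clock}
The following are equivalent.
\begin{enumerate}
\item[(a)] The filter is consistent.
\item[(b)] $\hat\gamma_\infty(\varphi)\to\gamma(\varphi)$ in probability for
every bounded measurable $\varphi$.
\item[(c)] $C\to0$ in probability.
\end{enumerate}
If they hold, then $\tau/J\to0$ in probability.
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{lem:necessary}.
Assume (c). By \eqref{eq:lower}, $\inf_n\hat Z_n\ge c$ with probability tending
to one. On that event $\tau\le JC/c$, which proves the last claim.

Let $\varphi$ be tame and put $\varphi_n=\varphi\one_{V_n}$. There are only
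finitely many distinct $\varphi_n$, and all are tame. For finite $n$, the
function $h_{\varphi_n}$ vanishes on live states of round $n$, so
$\hat\gamma_n(\varphi)=\Gamma_n(h_{\varphi_n})$. If $\tau<\infty$, then also
$\hat\gamma_\infty(\varphi)=\Gamma_\tau(h_\varphi)$. Lemma~\ref{lem:max} now
shows that
\[
  \Theta=\sup_{0\le n\le\infty}|\hat\gamma_n(\varphi)-\gamma_n(\varphi)|\to0
  \quad\text{in probability.}
\]
By \eqref{eq:fatou}, uniformly in $n\le\infty$,
\[
 \E|\hat\gamma_n(\varphi)-\gamma_n(\varphi)|
 \le2\,\E(\gamma_n(\varphi)-\hat\gamma_n(\varphi))_+
 \le2\,\E\min(\gamma(\varphi),\Theta)\to0 .
\]
Finally, \eqref{eq:fatou} gives
$\E|\hat\gamma_n(\psi)-\gamma_n(\psi)|\le2\gamma(|\psi|)$ for all
$\psi\in L^1(\gamma)$, so (a) follows by density. \qed
\end{proof}

\subsection{Unbiasedness}\label{sec:unbiased}

Since $\tau$ is unbounded, unbiasedness at each fixed round does not imply
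unbiasedness of the output. We use the change of measure familiar from
size-biased trees~\cite{lpp} and conditional SMC~\cite{adh}.

\begin{theorem}\label{thm:unbiased}
If the $\lambda$-fork tree is almost surely finite for some $\lambda>0$, then the
filter is unbiased. This holds in particular if
$\liminf_{n\to\infty}\ell_n^{1/n}<\infty$.
\end{theorem}

\begin{proof}
The second claim follows from the first, because
$\PP(H>n)\le\lambda^{n+1}\ell_n$. Fix $J$. By \eqref{eq:fatou}, it suffices to
prove $\E\hat\gamma_\infty(V_b)=\gamma(V_b)$ for each $b$ with $\gamma(V_b)>0$.

\emph{Change of measure.} Put $a_n=\Gamma_n(V_b)$ for $n\ge b$. Define a law
$\PP^*$ on runs as follows. On $\F_b$ it has density $a_b/\gamma(V_b)$ with
respect to $\PP$. In each selection $n\ge b$, one uniformly chosen index draws
from $\Gamma_n$ conditioned on $V_b$, and the other $J-1$ draw as usual. Such a
selection has likelihood ratio $m_n\#\{j:\xi_n^j\in V_b\}/a_n=a_{n+1}/a_n$. Hence
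$\PP^*$ has density $a_n/\gamma(V_b)$ on $\F_n$, and
\begin{equation}\label{eq:spine}
  \E\hat\gamma_\infty(V_b)=\lim_{n\to\infty}\E[a_n;\,\tau\le n]
  =\gamma(V_b)\,\PP^*(\tau<\infty).
\end{equation}

\emph{An infinite run must have large weights.} For $b<n<\tau$, let
$s_n=\sum_jw_n^j$. Under $\PP^*$, some particle of round $n$ is finished and has
round weight $1$. If all $J-1$ free indices select it, the run stops. Thus
$\PP^*(\tau=n+1\mid\F_n)\ge s_n^{-(J-1)}$, and
\[
  \E^*\sum_{b<n<\tau}s_n^{-(J-1)}\le1 .
\]
Choose $s_*\ge1$ such that $(J-1)\log s\le\lambda(s-1)$ for all $s\ge s_*$. Up to
a $\PP^*$-null set, $\{\tau=\infty\}$ is then the union over $k>b$ of the events
\[
  \Omega_k=\{\tau=\infty,\ s_n\ge s_*\text{ for all }n\ge k\}.
\]

\emph{With large weights, the tree dominates the filter.} Fix $N>k>b$. For
$k\le n\le N$, let $I_n$ indicate that $\tau>n$ and $s_k,\dots,s_n\ge s_*$. Let
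$S_n=\sum_jw_n^jq_{N-n}(y_n^j)$ for $n\le\tau$, and $S_n=0$ otherwise. If
$I_n=1$, then $0\le S_n\le s_n-1$, and
\[
  (1-S_n/s_n)^{J-1}\ge e^{-\lambda S_n}.
\]
Indeed, $u\mapsto(J-1)\log(1-u/s_n)+\lambda u$ is concave, and is nonnegative at
$u=0$ and at $u=s_n-1$. For $n<N$, the left side equals
$\E^*[e^{-\lambda S_{n+1}}\mid\F_n]$ by \eqref{eq:q}. For $n=N$, it is the
conditional probability of selecting no live particle, in which case the run
stops. Therefore
\[
  \PP^*(\Omega_k)\le\E^*[I_N(1-e^{-\lambda S_N})]\le\dots
  \le\E^*[I_k(1-e^{-\lambda S_k})].
\]
On $\{I_k=1\}$ we have $S_k\to\Gamma_k(q_\infty)/m_{k-1}$ as $N\to\infty$. By
hypothesis $q_\infty(o)=0$, and by \eqref{eq:q}, $q_\infty(x)=0$ implies
$Qq_\infty(x)=0$. Induction using \eqref{eq:mean} gives $\Gamma_k(q_\infty)=0$
almost surely under $\PP$, and hence under $\PP^*$. So $\PP^*(\Omega_k)=0$, and
\eqref{eq:spine} completes the proof. \qed
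\end{proof}

Some hypothesis is needed. The following program terminates almost surely and has
finite live masses.
\begin{verbatim}
  let rec loop n = weight(2^n); resample;
    if flip(1/(n+2)) then weight(0) else loop (n+1) in
  if flip(1/2) then loop 0 else ()
\end{verbatim}
Take $J=3$ and $b=0$. Under $\PP^*$, round $0$ has a live particle with positive
probability. If round $n$ has one, then round $n+1$ has one with probability at
least $(1+2^{1-n})^{-2}(1-(n+2)^{-2})$. The product of these numbers is positive,
so the evidence estimate is biased by \eqref{eq:spine}.

If \verb|weight(2^n)| is deleted, then $\ell_n\to0$ and
Theorem~\ref{thm:unbiased} applies. Even so, for $J\ge2$, a run whose particles
are all live after round $0$ continues forever with probability
$\prod_{n\ge0}(1-(n+2)^{-J})>0$. This is why we count a run that never stops as
the zero measure. For a consistent filter, the probability of such a run tends
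to~$0$.

\subsection{Correctness}\label{sec:correct}

We now bound the clock using the fork tree. The idea is that, while
$\hat Z_n\ge c$, each particle has mass at least $c/J$, and heavier particles
only make the live population more likely to die out. This comparison is made
through Laplace transforms, so it needs no moments.

Split the selected mass into its live and finished parts,
\[
  D_n=m_n\#\{j:\xi_n^j\in L\},\qquad D'_n=m_n\#\{j:\xi_n^j\in V\},
\]
both of which are $0$ for $n\ge\tau$.

\begin{lemma}\label{lem:compare}
Let $0\le N<J$. Let $\rho$ be the first $n\ge0$ such that $n=\tau$, $n=N$, or
$\hat Z_n<c$. Put $A=(cJ)^{-1}\sum_{-1\le n<\rho}D_n$ and
$S=(J/c)\,\Gamma_N(L)\one_{\{\rho=N\}}$. Then$^\dagger$
\[
  \E[1-e^{-A-S}]\le\frac{eJ}{c}\Big(1+\frac{4J^2}{(N+3)^2}\Big)\,
  \E\big[1-e^{-T/J^2}\big].
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\term$ be a program with $0<Z<\infty$ whose fork tree satisfies
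\begin{equation}\label{eq:tail}
  \lim_{x\to\infty}\sqrt x\;\PP(T>x)=0 .
\end{equation}
Then Algorithm~\ref{alg:bpf} is consistent and unbiased, and $\tau/J\to0$ in
probability.
\end{theorem}

\begin{proof}
The tree is almost surely finite, so Theorem~\ref{thm:unbiased} gives
unbiasedness. By Theorem~\ref{thm:clock}, it remains to show that $C\to0$ in
probability. We have
\[
  J\,\E[1-e^{-T/J^2}]=\int_0^\infty e^{-u}\,J\,\PP(T>uJ^2)\,du\to0 ,
\]
because the integrand tends to $0$ and is at most a constant times
$e^{-u}u^{-1/2}$. Fix $\delta>0$ and $\alpha\in(0,1)$, and take
$N=\lfloor\alpha J\rfloor$ in Lemma~\ref{lem:compare}. It follows that $A\to0$
and $S\to0$ in probability.

We have $D'_{-1}=0$ and $\E D'_n\le\E\Gamma_n(V)\le Z$. Since
\[
  C_\rho\le cA+\frac1J\sum_{n=0}^{N-1}D'_n ,
\]
Markov's inequality gives $\limsup_J\PP(C_\rho>\delta)\le2\alpha Z/\delta$. By
\eqref{eq:lower}, the event $\{C_\rho\le\delta,\ \hat Z_\rho<c\}$ has probability
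at most $3\delta/c$.

Outside these two events, either $\rho=\tau$ and $C\le\delta$, or else
$\rho=N<\tau$ and $\hat Z_N\ge c$. In the second case, selection $N$ picks some
live particle with conditional probability at most
$\min(1,J\Gamma_N(L)/\hat Z_N)\le\min(1,S)$. If it picks none, then $\tau=N+1$
and
\[
  C=C_\rho+m_N\le\delta+cS/J^2+\Gamma_N(V)/J .
\]
The last two terms tend to $0$ in probability. Altogether,
\[
  \limsup_{J\to\infty}\PP(C>2\delta)\le2\alpha Z/\delta+3\delta/c .
\]
Let $\alpha\to0$. The left side is nonincreasing in $\delta$ and is at most
$3\delta/c$ for every $\delta>0$, so it is zero. \qed
\end{proof}

\begin{corollary}\label{cor:main}
Each of the following implies \eqref{eq:tail}, and hence the conclusions of
Theorem~\ref{thm:main}.
\begin{enumerate}
\item $\E\sqrt T<\infty$.
\item All $\ell_n$ are finite, and
$\sum_{k=0}^n\ell_k=o\big(\sum_{k=0}^n1/\ell_k\big)$ as $n\to\infty$.
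\item All $\ell_n$ are finite, and $\ell_n\to0$. This holds under either
hypothesis of \cite[Theorem~3]{lbb}.
\item The program terminates almost surely, and the supremum $W^*$ of its running
weight over the execution is integrable. This does not depend on the placement of
resamples, and it includes all almost surely terminating programs with weights in
$[0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1, use $\sqrt x\,\PP(T>x)\le\E[\sqrt T;\,T>x]$.

For 2, if some $\ell_n$ vanishes, then so do all later ones, and $\E T<\infty$.
Otherwise $R_n\to\infty$. Given $K>0$, let $n=n(x)$ be the first index with
$R_n\ge K\sqrt x$. As $x\to\infty$ we have $n\to\infty$, so
$1+\Lambda_{n-1}=o(R_{n-1})=o(\sqrt x)$. Lemma~\ref{lem:tail} gives
$\limsup_x\sqrt x\,\PP(T>x)\le2/K$, and $K$ is arbitrary.

In 3 we have $\Lambda_n/n\to0$ and $R_n/n\to\infty$, so 2 applies. Either
hypothesis of \cite[Theorem~3]{lbb} implies that the masses $\gamma(V_n)+\ell_n$
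are finite and tend to $Z$. Since $\gamma(V_n)\to Z$, this gives $\ell_n\to0$.

In 4 we have $\ell_n\le\E[W^*;\,\nu>n]\to0$, so 3 applies. \qed
\end{proof}

Item 4 settles $\term_{\mathit{walk}}$. Item 3 covers every program whose
measures $\tm\term_n$ are finite and converge to $\tm\term$, and so every program
that the method of~\cite{lbb} could reach.

Convergence of the $\tm\term_n$ is not needed. Consider the counterexample
$\term_{\mathit{unit}}$ of~\cite[Section~6.2]{lbb}, with its final weight changed
from $0$ to $1/n$ so that $Z=1$.
\begin{verbatim}
  let s = uniform(0,1) in
  let rec foo n = if s <= 1/n
    then (resample; weight(2); foo (2*n)) else weight(1/n) in
  foo 1
\end{verbatim}
Here $\ell_n=1$ for all $n$. The draw $s$ is shared by the whole tree, and
$\E[T\mid s]=1+\sum_{k\ge0:\,2^k\le1/s}2^k\le2/s$. Hence
$\E\sqrt T\le\E\sqrt{2/s}<\infty$, and the filter is consistent and unbiased.

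\subsection{Sharpness}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Let $(\ell_n)_{n\ge0}$ be positive reals that violate the condition in
item~2 of Corollary~\ref{cor:main}. With $n\mapsto\ell_n$ as a primitive
function, there is an almost surely terminating program with these live masses
for which the filter is not consistent.
\item The program $\term_{\mathit{coin}}$ satisfies $\PP(T>x)=O(x^{-1/2})$, and
the filter is not consistent for it.
\item Suppose that each execution evaluates at most one \res, or that all round
weights are at most $1$. Then the filter is consistent if and only if
\eqref{eq:tail} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} In $\term_{\mathit{coin}}$, number the calls of \texttt{loop} by
$n=0,1,\dots$, and let call $n$ use the weight $2\ell_n/\ell_{n-1}$ in place of
$2$. The live masses are then the $\ell_n$, and $Z=1/2$. The process
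$Y_n=\Gamma_n(L)/\ell_n$ is a martingale with $Y_{-1}=1$. Given $\F_n$, the
variable $Y_{n+1}$ is $2m_n/\ell_n$ times a binomial variable. Hence
\[
  \Var(Y_{n+1}\mid\F_n)\le\frac{2m_nY_n}{\ell_n}
  =\frac2J\,Y_n\Big(Y_n+\frac{\Gamma_n(V)}{\ell_n}\Big).
\]
Stop $Y$ when it leaves $[1/2,3/2]$. We have $\E\Gamma_n(V)\le1/2$,
$\Gamma_{-1}(V)=0$, and $\Lambda_N+R_N\ge2(N+1)$. So the variance of the stopped
process at round $N$ is at most
\[
  \frac1J\Big(\frac92(N+1)+\frac32R_N\Big)\le\frac{15}{4J}(\Lambda_N+R_N).
\]
Take $J=\lceil30(\Lambda_N+R_N)\rceil$. By Chebyshev's inequality, with
probability at least $1/2$ we have $Y_n\ge1/2$ for all $n\le N$. On this event
$\tau>N$ and
\[
  C\ge\frac{\Lambda_N}{2J}\ge\frac{\Lambda_N}{62(\Lambda_N+R_N)} .
\]
The right side is bounded away from $0$ along a sequence $N\to\infty$, along
which also $J\to\infty$. By Theorem~\ref{thm:clock}, the filter is not
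consistent.

\emph{Item 2.} This is the case $\ell_n=1$ of item 1. The tail bound is
Lemma~\ref{lem:tail} with $n=\lfloor\sqrt x\rfloor$.

\emph{Item 3.} Sufficiency is Theorem~\ref{thm:main}. Suppose that the filter is
consistent, so that $C\to0$ in probability and $\PP(\tau<\infty)\to1$.

If at most one \res{} is evaluated, put $Y=w_0\one_{\{\nu>0\}}$. Then
$C\ge J^{-2}\max_{j\le J}Y^j$, where the $Y^j$ are the independent copies of $Y$
drawn in round $0$. Hence $J\,\PP(Y>J^2)\to0$, and so $\PP(Y>x)=o(x^{-1/2})$ by
monotonicity. Given $Y$, the variable $T-1$ is Poisson with mean $Y$. Chebyshev's
inequality gives $\PP(T>x)\le\PP(Y>x/4)+O(1/x)$, which proves \eqref{eq:tail}.

If all round weights are at most $1$, then $Q^k\one_L$ decreases, as
$k\to\infty$, to a $1$-harmonic function $h$. It vanishes on $V$, and
$h(o)=\lim_n\ell_n$. By Lemma~\ref{lem:max}, $\sup_n|\Gamma_n(h)-h(o)|\to0$ in
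probability. Since $\Gamma_\tau(h)=0$ when $\tau<\infty$, we get $h(o)=0$. Now
item~3 of Corollary~\ref{cor:main} gives \eqref{eq:tail}. \qed
\end{proof}

For one resample, the proof shows that consistency is equivalent to
$\PP(Y>x)=o(x^{-1/2})$. For $\term_\beta$, this tail has order
$x^{-1/\log_2\beta}$, so the filter is consistent exactly when $\beta<4$.

Note also that $\term_{\mathit{coin}}$ and the variant of $\term_{\mathit{unit}}$
have the same live masses, while the filter is consistent only for the latter.
The live masses alone therefore cannot decide consistency for an individual
program.

\section{A Guarded SMC Algorithm}\label{sec:guard}

The clock is a running sum of numbers that the filter already computes, so an
implementation can keep it small. Fix budgets $\delta_J\ge1/J$ with
$\delta_J\to0$, for instance $\delta_J=J^{-1/2}$.

\begin{algorithm}[ht]
\caption{The guarded particle filter.}\label{alg:guard}
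\begin{enumerate}
\item Run Algorithm~\ref{alg:bpf} up to the first round $\sigma\ge0$ such that
$\sigma=\tau$, $\sigma=J$, or $C_\sigma+\hat Z_\sigma/J>\delta_J$.
\item Discard the particles of $\Gamma_\sigma$ that have zero mass. Run the others
independently to completion, ignoring \res, and multiply the mass of each by the
weights that it encounters. Output the resulting measure $\tilde\gamma$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:guard}
Let $\term$ terminate almost surely, with $0<Z<\infty$. For every placement of
resamples, Algorithm~\ref{alg:guard} stops almost surely, and for every
$\varphi\in L^1(\gamma)$,
\[
  \E\tilde\gamma(\varphi)=\gamma(\varphi)\ \text{ for all }J,
  \qquad \lim_{J\to\infty}\E|\tilde\gamma(\varphi)-\gamma(\varphi)|=0 .
\]
\end{theorem}

\begin{proof}
Let $f(x)$ be the probability of never finishing from $x$. By \eqref{eq:mean},
$\E\Gamma_n(f)=\E[W_n;\,\nu=\infty]=0$ for all $n$. Since $\sigma\le J$, the
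algorithm stops almost surely.

Let $\varphi$ be tame, with $B=b^{b+1}\sup\varphi$ as before, and put
$M_n=\Gamma_n(h_\varphi)$. Optional stopping gives $\E M_\sigma=\gamma(\varphi)$.
By construction $C_\sigma\le\delta_J$, so \eqref{eq:var} gives
\[
  \Var M_\sigma\le B\,\E\sum_{-1\le n<\sigma}m_nM_n
  =B\,\E[C_\sigma M_\sigma]\le B\delta_J\gamma(\varphi).
\]
Given $\F_\sigma$, the variable $\tilde\gamma(\varphi)$ is a sum of independent
terms in $[0,Bm_{\sigma-1}]$ with total mean $M_\sigma$. Its conditional variance
is therefore at most $B\delta_JM_\sigma$. So $\tilde\gamma(\varphi)$ has mean
$\gamma(\varphi)$ and variance at most $2B\delta_J\gamma(\varphi)$. Monotone
convergence gives $\E\tilde\gamma=\gamma$, and the limit extends to
$L^1(\gamma)$ by density, as in Theorem~\ref{thm:clock}. \qed
\end{proof}

The guard need not disturb a good placement. If Algorithm~\ref{alg:bpf} is
consistent and $\delta_J$ decreases slowly enough, then $\PP(\sigma=\tau)\to1$ by
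Theorem~\ref{thm:clock}. If the number of resamples is bounded and the $\ell_n$
are finite, then $\E C=O(1/J)$, so any budgets with $J\delta_J\to\infty$ will do.

\section{Related Work}

The closest work is that of Lund\'en et al.~\cite{lbb}, from which we take the
calculus, the algorithm, and the question. The description of their Algorithm~2
asserts that the output at termination is correct under their hypotheses. With
unboundedly many resamples, this needs an exchange of limits, which
Corollary~\ref{cor:main} now justifies in the sense of
Definition~\ref{def:correct}. Boreale and Collodi~\cite{bc} bound the error of
truncating a program with weights in $[0,1]$ by its unfinished mass, and apply
particle filter consistency at the truncation horizon. \'Scibior et
al.~\cite{scibior} show denotationally that SMC transformations preserve the
meaning of a program, in a calculus without general recursion.

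Laws of large numbers at a fixed horizon are
classical~\cite{delmoral,dm,rj}. Under mixing conditions, the relative variance of
the evidence estimate grows like the number of rounds divided by
$J$~\cite{cdg}. The loss of diversity under resampling, and random time scales
that measure it, are studied by Koskela et al.~\cite{kjjs}. These works explain
why a quantity such as our clock is relevant, but they do not treat a horizon set
by the termination of the particles.

Unbiasedness after a random number of steps is known for adaptive multilevel
splitting~\cite{bglr}. Sn{\ae}bjarnarson et al.~\cite{tlm} prove it for
estimators of language model probabilities that set finished contributions aside,
and they adapt the particle count to ensure halting. In Algorithm~\ref{alg:bpf},
by contrast, finished particles stay in the population.

Poisson branching has been used as an inference algorithm in its own
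right~\cite{cmn}, whereas we use it only for comparison. The survival estimate in
Lemma~\ref{lem:tail} adapts an argument known for branching processes in varying
environments~\cite{agresti} and for percolation on trees~\cite{lyons}.
Lemma~\ref{lem:height} is a Laplace transform version, for Poisson trees with
arbitrary types, of the principle that the height of a random tree is at most of
the order of the square root of its size~\cite{ab}.

\section{Conclusions}

We have characterized when the particle filter, run until all particles finish,
is consistent for a probabilistic program. A square-root tail condition on the
fork tree gives both consistency and exact unbiasedness, without finiteness or
convergence of the intermediate measures. With a guard on the clock, no condition
on the placement of resamples remains.

We have proved the tail condition necessary only for the two classes in
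Theorem~\ref{thm:sharp}. For general programs, the exact criterion is the one in
Theorem~\ref{thm:clock}. Other resampling schemes, resample-move kernels, and
central limit theorems at the stopping time remain to be studied.

\appendix

\section{Proofs}

\subsection{The Fork Tree}

\paragraph{Proof of Lemma~\ref{lem:height}.}
For $x\in L$, put
\[
 u(x)=1-\E_x[e^{-\theta T}],\quad d(x)=\E_x[Te^{-\theta T}],\quad
 v_k(x)=\E_x[e^{-\theta T};\,H\ge k],
\]
and let all three vanish on $V$. Conditioning on the first round and summing over
the Poisson number of children gives, for $x\in L$,
\begin{align*}
 d(x)&=e^{-\theta}\,\E_x\big[e^{-wu(y)}\,(1+wd(y))\big],\\
 v_{k+1}(x)&=e^{-\theta}\,\E_x\big[e^{-wu(y)}\,(1-e^{-wv_k(y)})\big].
\end{align*}
We prove $v_k\le c_kd$ by induction, where $c_k=4/(k+2)^2$. The case $k=0$ holds
because $T\ge1$. For $r\in(0,1]$ and $s\ge0$, maximizing over $s$ and using
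$\log r\le r-1$ gives
\[
  1-e^{-s}-rs\le1-r+r\log r\le(1-r)^2 .
\]
Take $r=c_{k+1}/c_k\ge1-2/(k+3)$, so that $(1-r)^2\le c_{k+1}$. Then
\[
  1-e^{-wv_k(y)}\le r\,c_k\,wd(y)+c_{k+1}=c_{k+1}(1+wd(y)).
\]
The two recursions now give $v_{k+1}\le c_{k+1}d$. \qed

\paragraph{Proof of Lemma~\ref{lem:tail}.}
For $-1\le k\le n$, put $u_k=\E[W_kq_{n-k}(X_k)]$. Then $u_n=\ell_n$ and
$u_{-1}=\PP(H>n)$. For $0\le k\le n$, \eqref{eq:q} and Jensen's inequality give
\[
 u_{k-1}=\E\big[W_{k-1}\one_L(X_{k-1})\,(1-e^{-w_kq_{n-k}(X_k)})\big]
 \le\ell_{k-1}\big(1-e^{-u_k/\ell_{k-1}}\big).
\]
Since $1/(1-e^{-s})=\frac12+\frac12\coth(s/2)\ge\frac12+\frac1s$, we obtain
$1/u_{k-1}\ge1/u_k+1/(2\ell_{k-1})$. Summing over $k$ gives $\PP(H>n)\le2/R_n$.
On $\{H\le n\}$, the size $T$ equals the number of nodes of depth at most $n$.
This number has mean $1+\Lambda_{n-1}$, and Markov's inequality completes the
proof. \qed

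\subsection{The Clock}

\paragraph{Proof of Lemma~\ref{lem:max}.}
Let $M_n=\Gamma_n(h)$. Let $I_n$ indicate that $C_{n+1}\le\delta$ and that
$|M_k-h(o)|\le\eta$ for all $k\le n$. This indicator is $\F_n$-measurable. By
\eqref{eq:var}, the martingale sum $M'=\sum_{n\ge-1}I_n(M_{n+1}-M_n)$ converges
in $L^2$, and
\[
  \E[M'^2]\le B\,(h(o)+\eta)\,\E\sum_nI_nm_n\le B\,(h(o)+\eta)\,\delta .
\]
On the event in the lemma, let $n$ be the first index with $|M_n-h(o)|>\eta$.
Then $C_n\le\delta$, so $I_k=1$ exactly for $k<n$. Hence $|M'|>\eta$, and
Chebyshev's inequality gives the result. \qed

\paragraph{Proof of Lemma~\ref{lem:necessary}.}
\emph{Step 1: the martingales are nearly constant.}
Let $\varphi$ be tame and put $M_n=\Gamma_n(h_\varphi)$. Since
$\liminf_nM_n\ge\hat\gamma_\infty(\varphi)$, the conditional Fatou lemma gives
$M_n\ge\E[\hat\gamma_\infty(\varphi)\mid\F_n]$. Therefore
\begin{equation}\label{eq:flat}
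 \sup_n\E|M_n-\gamma(\varphi)|=2\sup_n\E(\gamma(\varphi)-M_n)_+
 \le2\,\E(\gamma(\varphi)-\hat\gamma_\infty(\varphi))_+\to0 .
\end{equation}
By Doob's inequality, $\sup_n|M_n-\gamma(\varphi)|\to0$ in probability.

Since $\gamma$ has no atoms, some $G_b$ contains disjoint sets $G$ and $G'$ with
$a=\gamma(G)>0$ and $a'=\gamma(G')>0$. From now on, let $h=h_{\one_G}$ and
$M_n=\Gamma_n(h)$, and put
\[
  \Delta_n=\E[e^{-M_{n+1}}\mid\F_n]-e^{-M_n}\ge0 .
\]
The expectations telescope, so \eqref{eq:flat} gives
\begin{equation}\label{eq:Delta}
  \E\sum_{n\ge-1}\Delta_n\le\sup_n\E|M_n-a|\to0 .
\end{equation}

\emph{Step 2: the rounds $n\ge b$.}
For these rounds, $M_n=\Gamma_n(G)$ and $\Gamma_n(h_{\one_{G'}})=\Gamma_n(G')$.
By Step 1, with probability tending to one we have $a/2\le M_n\le2a$ and
$\Gamma_n(G')\ge a'/2$ for all $n\ge b$. Work on this event, and let
$b\le n<\tau$. Then
\[
  d:=1-M_n/\hat Z_n\ge d_0:=a'/(4a+a').
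\]
The law of $M_{n+1}/m_n$ given $\F_n$ is binomial with parameters $J$ and $1-d$.
For $v\ge0$,
\[
  -\log\big(d+(1-d)e^{-v}\big)\le(1-d)(1-e^{-dv})/d .
\]
Indeed, both sides vanish at $v=0$, and their derivatives are ordered because
$de^v+1-d\ge e^{dv}$. Let $\chi(u)=(1-e^{-u})/u$, which is decreasing. Taking
$v=m_n$ and using $Jm_n(1-d)=M_n$, we get
$\E[e^{-M_{n+1}}\mid\F_n]\ge e^{-M_n\chi(d_0m_n)}$. Since
$1-\chi(u)\ge\min(u,1)/3$,
\[
  \Delta_n\ge M_ne^{-M_n}\big(1-\chi(d_0m_n)\big)
  \ge\frac{a\,d_0\,e^{-2a}}6\,\min(m_n,1).
\]
By \eqref{eq:Delta}, $\sum_{n\ge b}m_n\to0$ in probability.

\emph{Step 3: the rounds $0\le n<b$.}
Fix such an $n$ and $\varepsilon>0$, and put
\[
  \psi(x)=\E_x[1-e^{-\varepsilon wh(y)}]/\varepsilon .
\]
Then $\psi\le h$, with strict inequality wherever $h>0$. A finished state
determines the state $X_n$ of its execution. So
$\varphi'=\one_G\cdot(\psi/h)(X_n)$, with $0/0=0$, is a tame function. It
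satisfies $\Gamma_n(h_{\varphi'})=\Gamma_n(\psi)$ and
\[
  \gamma(\varphi')=\E[W_n\psi(X_n)]<\E[W_nh(X_n)]=a .
\]
By Step 1, $\Gamma_n(\psi)\to\gamma(\varphi')$ in probability. For
$m\ge\varepsilon$, concavity gives $\E_x[1-e^{-mwh(y)}]\le m\psi(x)$. Hence, on
$\{m_n\ge\varepsilon\}$,
\[
  \Delta_n\ge\big(1-\Gamma_n(\psi)/J\big)_+^J-e^{-M_n}.
\]
The right side tends in probability to $e^{-\gamma(\varphi')}-e^{-a}>0$, while
$\Delta_n\to0$ in probability by \eqref{eq:Delta}. So
$\PP(m_n\ge\varepsilon)\to0$. Together with Step 2 and $m_{-1}=1/J$, this proves
that $C\to0$ in probability. \qed

\subsection{Comparing the Filter with the Fork Tree}

\paragraph{Proof of Lemma~\ref{lem:compare}.}
We first note that
\begin{equation}\label{eq:elem}
  1-(1-t/J)_+^J\le(1+1/J)(1-e^{-t})\qquad(t\ge0).
\end{equation}
For $t\le J$, we have $e^t(1-t/J)^J\ge(1-t^2/J^2)^J\ge1-t^2/J$, and also
$t^2\le t+t^2/2+t^3/6\le e^t-1$. Together these give
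$e^{-t}-(1-t/J)^J\le(1-e^{-t})/J$, which is \eqref{eq:elem}. For $t>J$, the left
side of \eqref{eq:elem} is constant and the right side is increasing.

Let $\theta=J^{-2}$. Put $U_k(x)=1-\E_x[e^{-\theta T};\,H<k]$ on $L$, and $U_k=0$
on $V$. Then $U_0=\one_L$, and the Poisson generating function gives, for every
state $x$,
\[
  1-U_{k+1}(x)=\E_x\big[e^{-\theta\one_L(x)-wU_k(y)}\big].
\]
For $r\ge1$, Jensen's and Bernoulli's inequalities therefore give
\begin{equation}\label{eq:coarse}
  \E_x\big[e^{-r(\theta\one_L(x)+wU_k(y))}\big]
  \ge(1-U_{k+1}(x))^r\ge1-rU_{k+1}(x).
\end{equation}
For $-1\le n\le N$, define the $\F_n$-measurable variables
\[
  A_n=\frac{\theta J}c\sum_{k=-1}^{n-1}D_k,\qquad
  S_n=\frac Jc\,\Gamma_n(U_{N-n}),\qquad Y_n=1-e^{-A_n-S_n}.
\]
On $\{n<\rho\}$ we have $r:=\hat Z_n/c\ge1$, and
\[
  A_{n+1}-A_n+S_{n+1}
  =r\sum_{j=1}^J\big(\theta\one_L(\xi_n^j)+w^j_{n+1}U_{N-n-1}(y^j_{n+1})\big).
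\]
Given $\F_n$, the summands are independent and identically distributed. We
average \eqref{eq:coarse} over $x\sim\Gamma_n/\hat Z_n$ and use
$r\,\Gamma_n(U_{N-n})/\hat Z_n=S_n/J$. Together with \eqref{eq:elem}, this gives,
on $\{n<\rho\}$,
\begin{align*}
  \E[Y_{n+1}\mid\F_n]&\le1-e^{-A_n}(1-S_n/J)_+^J\\
  &\le1-e^{-A_n}+e^{-A_n}(1+1/J)(1-e^{-S_n})\le(1+1/J)\,Y_n .
\end{align*}
There are at most $N+1\le J$ steps from $-1$ to $\rho$. Hence
\[
  \E Y_\rho\le e\,Y_{-1}\le e\,S_{-1}=\frac{eJ}c\,U_{N+1}(o).
\]
Since $A=A_\rho$ and $S\le S_\rho$, this bounds $\E[1-e^{-A-S}]$. Finally,
Lemma~\ref{lem:height} and the inequality $ue^{-u}\le1-e^{-u}$ give
\begin{align*}
  U_{N+1}(o)&=\E[1-e^{-\theta T}]+\E[e^{-\theta T};\,H\ge N+1]\\
  &\le\Big(1+\frac4{\theta(N+3)^2}\Big)\,\E[1-e^{-\theta T}],
\end{align*}
which completes the proof. \qed

\end{document}
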